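# The Best Network for the Decentralized Local Extragradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

In the decentralized local extragradient method for variational inequalities (VIs), $M$ nodes with heterogeneous data run $K$ iterations and mix their iterates $R$ times. We ask which sequence of mixing matrices makes the method most accurate. Existing bounds point to exact averaging over the complete graph. For smooth operators this is the wrong choice once $R$ is large compared with $M$: it is better to let neighbours on a random path exchange their iterates, and to average only rarely. Without noise, and up to logarithms, the best network improves the strongly-monotone rate from $R^{-2}$ to $K^{-2}+\min\{R^{-2},M^2R^{-4}\}$. It improves the monotone rate from $R^{-1/2}$ to $K^{-1/2}+\min\{R^{-1/2},M^{1/3}R^{-2/3}\}$. Under the Minty condition, its error floor does not depend on the number of local steps. In all three cases we prove matching lower bounds for every constant stepsize and every sequence of doubly stochastic matrices. In particular, no network removes the floor.

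## 1 Introduction

Suppose that each of $M$ nodes has a stochastic oracle for an operator $F_m:\mathbb R^n\to\mathbb R^n$. Together the nodes seek $z^*$ such that

$$\langle F(z),z-z^*\rangle\ge0\quad\text{for all }z\in\mathbb R^n,\qquad F=\frac1M\sum_{m=1}^MF_m. \tag{1}$$

The saddle-point problem $\min_x\max_y\sum_mf_m(x,y)$ corresponds to $F_m=(\nabla_xf_m,-\nabla_yf_m)$.

Beznosikov et al. [1] solve (1) by local extragradient steps and gossip over a time-varying network. They assume that every $\tau$ iterations shrink the nodes' disagreement by a factor $1-p$. Their bounds grow with $\tau/p$, and they suggest designing the network accordingly.

This raises a question. *If the nodes may communicate once every $\tau$ iterations, with any mixing matrices they like, which matrices should they use?* The apparent answer is exact averaging, which has $p=1$ and removes all disagreement. However, the error of the mean iterate depends on how the disagreement correlates with the local operators, and a network can cancel this correlation.

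**Our contributions.**

1. We construct the *sweep network*, which cancels the leading bias caused by local steps. The algorithm itself is unchanged, and our bounds do not depend on the dimension.
2. We prove lower bounds for all networks, including those chosen with knowledge of the problem and of the iterates.
3. Together these determine the error of the best network, up to constant factors, in the strongly-monotone and monotone cases, and the best error floor in the non-monotone case.

| Case | Bound of [1], at best | Best network (tight) |
|---|---|---|
| Strongly-monotone | $R^{-2}$ | $K^{-2}+\min\{R^{-2},M^2R^{-4}\}$ |
| Monotone | $R^{-1/2}$ | $K^{-1/2}+\min\{R^{-1/2},M^{1/3}R^{-2/3}\}$ |
| Non-monotone, $R\to\infty$ | $\tau L\Omega D$ | $L\Omega D$ |

*Table 1: Noiseless rates without logarithms, for $K=R\tau$. The last column assumes Lipschitz Jacobians. Section 4 defines the parameters and error measures.*

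## 2 Related Work

**Networks and client drift.** The network model of [1] follows [2]. Topology has been studied beyond the spectral gap in [3, 4, 5]. For minimization, Mangold et al. [6] compute the first-order bias of exact averaging and cancel it by extrapolating between two runs. Control variates remove drift for VIs [7], and recent work gives sharp rates for federated VIs [8, 9]. We know of no earlier result that optimizes the error of the method of [1] over all sequences of mixing matrices.

**Passing models between nodes.** Federated daisy-chaining [10] permutes the models at random between occasional averaging steps. The sweep network is a structured version of that idea. Sequential training of a single model is analysed in [11].

**Symmetric orders.** Cancelling errors by reversing the order of operations goes back to Strang [12], and random orders are used in [13]. In optimization this appears as flip-flop shuffling [14]. Closest to our upper bounds are Shaw and Whalley [15], who obtain a fourth-order mean squared error using momentum, and Chae et al. [16], who match a shuffled epoch to a deterministic extragradient step. We use a comparison of the latter kind in Section A.3. Second-order cancellation is therefore a known idea. What is new is its realization by mixing matrices alone, its sharp dependence on $M$ for VIs, and its optimality. Our lower bound is similar in spirit to the order barrier for splitting methods with positive coefficients [17], but it is non-asymptotic and has a different proof.

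## 3 Algorithm

Fix integers $M\ge2$, $R\ge2$ and $\tau\ge1$, and let $K=R\tau$. The iterations are divided into $R$ *rounds* of length $\tau$.

**Definition 3.1 (Network).** A network is a possibly random sequence of symmetric doubly stochastic matrices $W^k\in[0,1]^{M\times M}$, with $W^k=I$ unless $\tau$ divides $k+1$.

Unlike [1], we permit zero diagonal entries, so that neighbours can exchange iterates. Such matrices are limits of matrices with positive diagonal.

**Algorithm 1** (from [1]). Fix $\gamma>0$ and set $z_m^0=z^0$. For $k=0,\dots,K-1$, each node $m$ draws two fresh independent samples and computes

$$z_m^{k+1/3}=z_m^k-\gamma F_m(z_m^k,\xi_m^k),\qquad z_m^{k+2/3}=z_m^k-\gamma F_m(z_m^{k+1/3},\xi_m^{k+1/3}),\qquad z_m^{k+1}=\sum_iw^k_{m,i}z_i^{k+2/3}.$$

The network that applies $\frac1M\mathbf 1\mathbf 1^\top$ after every round is called *exact averaging*.

**Definition 3.2 (Sweep network).** Group the rounds into *epochs* of $2M$ rounds. In each epoch:

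1. Draw a fresh uniform permutation $\pi$, and put node $\pi(j)$ at position $j$ of a path.
2. After round $r<2M$, exchange the iterates at positions $j$ and $j+1$ for every $j<M$ with $j\equiv r\pmod2$.
3. After round $2M$, average exactly.

On average this uses $O(M)$ links per round. Within an epoch, iterates are moved but never combined, so we regard them as $M$ *tokens*.

**Lemma 3.3 (Balance).** In an epoch, each token spends $2\tau$ iterations at each position. For positions $j,j'$, count the triples $(i,r,s)$ with $r<s$ such that token $i$ is at $j'$ in iteration $r$ and at $j$ in iteration $s$. Their number is $2M\tau^2-M\tau\,\mathbf 1[j=j']$.

*Proof.* Extend $(P(0),\dots,P(2M-1))=(1,\dots,M,M,\dots,1)$ periodically. Round by round, the tokens follow the itineraries $P(\phi),\dots,P(\phi+2M-1)$, one for each even $\phi$ modulo $2M$. This gives the first claim, and the count $M\binom{2\tau}2$ for $j=j'$.

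Since $P(-1-r)=P(r)$, reversing time maps itinerary $\phi$ to itinerary $-\phi$. For $j\ne j'$, the counts for $(j,j')$ and $(j',j)$ are therefore equal. Their sum is $M(2\tau)^2$. ∎

## 4 Setting and Assumptions

The first four assumptions are those of [1].

**Assumption 4.1 (Lipschitzness).** Each $F_m$ is $L$-Lipschitz.

**Assumption 4.2.** Problem (1) has a solution with $\|z^0-z^*\|\le\Omega$. We consider three cases:

- **(SM)** $\langle F(z)-F(z'),z-z'\rangle\ge\mu\|z-z'\|^2$ for all $z,z'$, with $\mu>0$.
- **(M)** The same holds with $\mu=0$.
- **(NM)** Nothing further is assumed.

By continuity, $F(z^*)=0$ in each case.

**Assumption 4.3 (Noise).** The oracles are unbiased, with variance at most $\sigma^2$.

**Assumption 4.4 (Heterogeneity).** $\|F_m(z)-F(z)\|\le D$ for all $m$ and $z$.

**Assumption 4.5 (Smoothness).** Each Jacobian $\nabla F_m$ is $Q$-Lipschitz in operator norm.

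We take $0<D\le L\Omega$, $0\le\sigma\le L\Omega$, $Q\ge L^2/D$, and $L/\mu$ larger than an absolute constant. The conditions on $Q$ and $L/\mu$, and the bound $D\le L\Omega$, are used only for the lower bounds.

Unless stated otherwise, $c$, $C$, $O(\cdot)$ and $\Theta(\cdot)$ hide dependence on $L,\mu,Q,D,\Omega$ only. They do not depend on $M,\tau,R,\gamma,\sigma$ or $n$.

A bar denotes the mean over nodes. Let $\hat z=\frac1K\sum_{k<K}\bar z^{k+1/3}$. Following [1], we measure the error in the three cases by

$$\mathbb E\|\bar z^K-z^*\|^2,\qquad\sup_{\|u-z^0\|\le\Omega}\mathbb E\langle F(u),\hat z-u\rangle,\qquad\frac1K\sum_{k<K}\mathbb E\|F(\bar z^k)\|^2.$$

## 5 Main Results

Let $\mathcal E$ be the infimum, over all networks and all $\gamma>0$, of the worst error over admissible problems of any dimension.

**Theorem 5.1 (Main theorem).** Let Assumptions 4.1–4.5 hold.

- **Strongly-monotone case:**
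$$\mathcal E=\Theta\left(\frac{\sigma^2\ln R}{MK}+\frac{\ln^2R}{K^2}+\min\left\{\frac{\ln^2R}{R^2},\frac{M^2\ln^4R}{R^4}\right\}\right).\tag{2}$$
- **Monotone case:**
$$\mathcal E=\Theta\left(\frac1{\sqrt K}+\min\left\{\frac1{\sqrt R},\frac{M^{1/3}}{R^{2/3}}\right\}\right).\tag{3}$$
- **Non-monotone case:** $\mathcal E\ge cL\Omega D$ with an absolute constant $c>0$. For $\sigma=0$ and any fixed $M,\tau$,
$$\limsup_{R\to\infty}\mathcal E\le5L\Omega D.\tag{4}$$

Each upper bound is attained by exact averaging or by the sweep network. If only exact averaging is allowed, then (2) and (3) hold with each minimum replaced by its first entry.

Appendix A proves the upper bounds and Appendix B the lower bounds. The lower bounds also hold for non-symmetric and adaptively chosen matrices.

Both sides come from one quantity. Write $h=\gamma\tau$. The smallest bias that a network can achieve is of order

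$$\gamma+\min\{h,Mh^2\}.$$

To interpret it, view the matrices as the transitions of a random walk on the nodes. The bias measures how unevenly this walk visits them. Exact averaging makes the visits independent, which gives $h$. Sweeping visits the nodes in turn, which gives $Mh^2$. No walk can be more even, because each visit lasts a whole round.

**Strongly-monotone case.** Up to logarithms, exact averaging is optimal only while $R\lesssim M$. Beyond that, the statistical rate $\sigma^2/(MK)$ for fixed $\sigma>0$ needs $(M^3K)^{1/4}$ rounds instead of $(MK)^{1/2}$. Without Assumption 4.5, no network improves on $R^{-2}$ (Remark B.3).

**Monotone case.** The transition is at $R\asymp M^2$. Beyond it, $M^{1/2}K^{3/4}$ rounds give the same rate as communicating after every iteration, whereas exact averaging needs order $K$ rounds. No network recovers the $1/K$ rate of centralized extragradient, even when $\sigma=0$ and $\tau=1$.

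**Non-monotone case.** The noiseless floor in [1] is $L\Omega D\,\tau/p$. Network design removes the factor $\tau/p$ and nothing more.

## 6 Conclusion

We have determined the optimal networks for the local extragradient method. The consensus rate does not rank networks correctly: the sweep network takes $2M$ times longer than exact averaging to reach consensus, yet is more accurate when $R$ is large. Our results concern Algorithm 1 with a constant stepsize, and do not limit methods with control variates. The sharp dependence of (2) and (3) on $L,\mu,Q,D,\Omega$ remains open, as does performance in GAN training.

## A Upper Bounds

For a random vector $X$, write $|X|_q=(\mathbb E\|X\|^q)^{1/q}$.

### A.1 One epoch

The first lemma is an analogue, for permutations, of the $L^2$ bound on the Skorokhod integral [18].

**Lemma A.1.** Let $\pi$ be a uniform permutation of $\{1,\dots,M\}$. Let $f_j(m;\pi)$ be vectors such that:

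- $\sum_mf_j(m;\pi)=0$ for all $j$ and $\pi$;
- $|f_j(m;\pi)|_2\le\beta$ for all fixed $j$ and $m$;
- composing $\pi$ with a transposition changes each $f_j(m;\pi)$ by at most $\alpha$.

Then $X=\sum_jf_j(\pi(j);\pi)$ satisfies $|X|_2\le6M\alpha+4\sqrt M\beta$.

*Proof.* Let $\pi_{jk}=\pi\circ(j\,k)$ and $\partial_{jk}G(\pi)=G(\pi_{jk})-G(\pi)$. The operators $\partial_{jk}$ are self-adjoint on $L^2$, have norm at most $2$, and commute for disjoint pairs.

Put $G_{jk}(\pi)=f_j(\pi(k);\pi)$. The law of $\pi$ given $\pi(k)=m$ can be obtained by applying at most one transposition to a uniform permutation. Hence $|G_{jk}|_2\le\alpha+\beta$. Since $\sum_kG_{jk}=0$,

$$X_0:=\frac1M\sum_{j,k}\partial_{jk}G_{jk}=\frac1M\sum_{j,k}f_j(\pi(j);\pi_{jk}),$$

and so $\|X-X_0\|\le M\alpha$. If $\{j,k\}$ and $\{j',k'\}$ are disjoint, then

$$\mathbb E\langle\partial_{jk}G_{jk},\partial_{j'k'}G_{j'k'}\rangle=\mathbb E\langle\partial_{j'k'}G_{jk},\partial_{jk}G_{j'k'}\rangle\le\alpha^2.$$

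There are at most $4M^3$ other quadruples, each contributing at most $4(\alpha+\beta)^2$. Thus $|X_0|_2^2\le M^2\alpha^2+16M(\alpha+\beta)^2$, and the claim follows. ∎

We treat the two networks together. Define the epoch length $N$ and the bias level $b$ by

- $N=2M\tau$ and $b=\gamma+Mh^2$ for the sweep network;
- $N=\tau$ and $b=h$ for exact averaging.

Put $\delta=\gamma N$ and assume $\delta\le\delta_0$, where $\delta_0\le1$ is a sufficiently small constant. Then $\gamma\le b\le\delta$.

All nodes start an epoch at a common point $z$, on which we condition. Let $Z=1+\|z-z^*\|$, and define the reference sequence $y_0=z$, $y_{t+1}=y_t-\gamma F(y_t)$. For $t\le N$ we have $y_t-z=O(\delta Z)$.

**Lemma A.2.** After $t\le N$ iterations of the epoch, the mean iterate equals $y_t+\zeta_t+\varrho_t$, where

$$\mathbb E\zeta_t=0,\qquad|\zeta_t|_2^2\le C\Big(\frac{\sigma^2\gamma\delta}M+\gamma^2\delta^2Z^2\Big),\qquad|\varrho_t|_2\le CbZ,\qquad|\varrho_N|_2\le C\delta bZ.$$

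*Proof.* Let $m_i(t)$ be the node holding token $i$ in iteration $t$. Define its noiseless trajectory without extrapolation by

$$q_i(0)=z,\qquad q_i(t+1)=q_i(t)-\gamma F_{m_i(t)}(q_i(t)).$$

Put $d_i(t)=q_i(t)-y_t$. Assumption 4.4 and Grönwall's inequality give $d_i(t)=O(\delta)$.

*Step 1: noise and extrapolation.* Condition on $\pi$. Let $\varepsilon_i(t)$ be the true value of token $i$ minus $q_i(t)$. Dropping indices,

$$\varepsilon(t+1)=\varepsilon-\gamma[F_m(q+\varepsilon)-F_m(q)]-\gamma\xi+\gamma r.$$

Here $\xi$ is the noise of the second oracle call, which is a martingale difference. The extrapolation error $r$ satisfies $|r|_2\le C\gamma(Z+|\varepsilon|_2)$. Grönwall's inequality gives

$$|\varepsilon(t)|_2\le C(\sigma\sqrt{\gamma\delta}+\gamma\delta Z).$$

The bracket equals $\nabla F_m(q)\varepsilon$ plus a remainder. The expected norm of the remainder is at most $C\min\{|\varepsilon|_2^2,|\varepsilon|_2\}\le C\gamma Z$. Taking means and applying Grönwall's inequality again yields $\|\mathbb E[\varepsilon(t)\mid\pi]\|\le C\gamma\delta Z$.

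Set

$$\zeta_t=\bar\varepsilon(t)-\mathbb E[\bar\varepsilon(t)\mid\pi],\qquad\varrho_t=\bar d(t)+\mathbb E[\bar\varepsilon(t)\mid\pi].$$

Given $\pi$, the tokens are independent, which proves the bound on $\zeta_t$. It remains to bound $\bar d(t)$.

For exact averaging, $\bar d$ changes in one step by $-\frac\gamma M\sum_m[F_m(y_t+d_m)-F_m(y_t)]=O(\gamma h)$. Hence $\bar d(t)=O(\delta h)$, as required. From now on we consider the sweep network.

*Step 2: one token.* Define

$$e_m(t)=(F_m-F)(y_t),\qquad B_m(t)=\nabla(F_m-F)(y_t),$$

$$\Phi(t,s)=(I-\gamma\nabla F(y_{t-1}))\cdots(I-\gamma\nabla F(y_{s+1}))=I+O(\delta).$$

These are bounded and do not depend on $\pi$. Moreover $\sum_me_m(t)=0$ and $\sum_mB_m(t)=0$. Taylor expansion around $y_s$ gives

$$d_i(t)=g_i(t)-\gamma\sum_{s<t}\Phi(t,s)B_{m_i(s)}(s)d_i(s)+O\Big(\gamma\sum_{s<t}\|d_i(s)\|^2\Big),\tag{5}$$

where $g_i(t)=-\gamma\sum_{s<t}\Phi(t,s)e_{m_i(s)}(s)$.

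A transposition in $\pi$ changes the node of token $i$ in $4\tau$ iterations. It therefore changes $g_i(t)$ and $d_i(t)$ by $O(h)$. We now apply Lemma A.1 three times, always grouping the terms of a sum by the position of the token.

- Apply it to $g_i(t)$, with $\alpha=0$ and $\beta=O(h)$. This gives $|g_i(t)|_2\le C\sqrt Mh$.
- Apply it to $\langle g_i(t),g_i(t)\rangle$, expanding only the first factor, with $\alpha=O(h^2)$ and $\beta=O(\sqrt Mh^2)$. This gives $|g_i(t)|_4\le C\sqrt Mh$. By (5), the bound $d_i=O(\delta)$ and Grönwall's inequality, also $|d_i(t)|_4\le C\sqrt Mh$.
- Apply it to the middle sum in (5), again with $\alpha=O(h^2)$ and $\beta=O(\sqrt Mh^2)$.

We obtain

$$|d_i(t)-g_i(t)|_2\le CMh^2.\tag{6}$$

At every iteration the tokens occupy all the nodes, so $\bar g(t)=0$. Hence $|\bar d(t)|_2\le CMh^2$.

*Step 3: the end of the epoch.* Average (5) over $i$ at $t=N$, and substitute (6). Up to an error of $O(\delta Mh^2)$ in $L^2$,

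$$\bar d(N)=\frac{\gamma^2}M\sum_i\sum_{r<s<N}\Phi(N,s)B_{m_i(s)}(s)\Phi(s,r)e_{m_i(r)}(r).$$

First replace each summand by $B_{m_i(s)}(0)e_{m_i(r)}(0)$. By Lemma 3.3, the result is

$$2h^2\Big(\sum_mB_m(0)\Big)\Big(\sum_me_m(0)\Big)-\gamma^2\tau\sum_mB_m(0)e_m(0)=O(\gamma\delta).$$

The replacement changes each summand by $O(\delta Z)$. Grouped by positions, the total change is $\sum_{j,j'}H_{jj'}(\pi(j),\pi(j'))$. The kernels $H_{jj'}(m,m')$ are deterministic, sum to zero in each argument, and have norm at most $H=Ch^2\delta Z$.

Let $f_j(m;\pi)=\sum_{j'}H_{jj'}(m,\pi(j'))$. Lemma A.1 with $\alpha=0$ gives $|f_j(m;\pi)|_2\le4\sqrt MH$. A second application, to these $f_j$ with $\alpha=4H$, bounds the total change by $40MH$ in $L^2$. Therefore $|\bar d(N)|_2\le C\delta bZ$. ∎

### A.2 Strongly-monotone and monotone cases

Let $z^+$ be the common point at the end of the epoch. Write $V=\mathbb E\|z-z^*\|^2$ and $V^+=\mathbb E\|z^+-z^*\|^2$.

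**Case (SM).** For small $\delta_0$ we have $\|y_N-z^*\|^2\le(1-\mu\delta/2)\|z-z^*\|^2$. Lemma A.2 and Young's inequality give

$$V^+\le(1-\mu\delta/4)V+C\delta\Big(\frac{\gamma\sigma^2}M+b^2(1+V)\Big).$$

Since $b\le\delta_0$, the term $C\delta b^2V$ is at most $\mu\delta V/8$. Iterate, and use Lemma A.2 for a final incomplete epoch. This yields

$$\mathbb E\|\bar z^K-z^*\|^2\le C\Big(e^{-c\gamma K}+\frac{\gamma\sigma^2}M+b^2\Big).$$

Choose $\gamma=4\ln R/(cK)$. If $2Mh\le\delta_0$, use the sweep network. If $h\le\delta_0<2Mh$, use exact averaging, and note that then $h=O(Mh^2)$. If $h>\delta_0$, then $R$ is bounded, and exact averaging with $\gamma=\delta_0/\tau$ suffices. This proves the upper bound in (2), and also its version for exact averaging.

**Case (M).** Let $\|u-z^0\|\le\Omega$. By monotonicity,

$$\|y_{t+1}-u\|^2\le\|y_t-u\|^2-2\gamma\langle F(u),y_t-u\rangle+C\gamma^2Z^2.$$

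Count time from the start of the epoch. Lemma A.2 gives $\|\mathbb E\bar z^{t+1/3}-y_t\|\le CbZ$ and $\mathbb E\|z^+-u\|^2\le\|y_N-u\|^2+C\delta bZ^2$. Hence, conditionally on $z$,

$$\mathbb E\|z^+-u\|^2\le\|z-u\|^2-2\gamma\sum_{t<N}\mathbb E\langle F(u),\bar z^{t+1/3}-u\rangle+C\delta bZ^2.\tag{7}$$

Suppose that $b\gamma K\le1$. Taking $u=z^*$ gives $1+V^+\le(1+C\delta b)(1+V)$, so $\mathbb EZ^2\le C$ in every epoch. Now sum (7) over the epochs. A final incomplete epoch contributes $O(N/K)$ to the error. The error is therefore $O(1/(\gamma K))$.

For exact averaging, take $h=\delta_0R^{-1/2}$. For the sweep network with $R\ge M^2$, take

$$h=\tfrac12\delta_0\min\{(MR)^{-1/3},\tau K^{-1/2}\}.$$

Both choices satisfy $\delta\le\delta_0$ and $b\gamma K\le1$. This proves the upper bound in (3).

### A.3 Non-monotone case

Let $\sigma=0$, and use the sweep network with $\gamma^2=\Omega/(LDK)$. In this subsection only, $O(\cdot)$ may depend on $M$ and $\tau$.

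Suppose $\|z-z^*\|\le2\Omega$. Evaluating all operators at $z$, token $i$ ends the epoch at

$$z-\gamma\sum_sF_{m_i(s)}+\gamma^2\sum_{r\le s}\nabla F_{m_i(s)}F_{m_i(r)}+O(\gamma^3).$$

Let $v$ be the result of $N$ extragradient steps for $F$ from $z$. It has the same expansion, with $F$ in place of every $F_m$. By Lemma 3.3, the number of triples with $r\le s$ is $2M\tau^2+M\tau\mathbf 1[j=j']$. Thus

$$z^+-v=\frac{\gamma^2N}{2M}\sum_m\nabla F_m\,(F_m-F)+O(\gamma^3).$$

For large $R$ it follows that $\|z^+-v\|\le\gamma^2NLD$.

Under (1), an extragradient step from $y$ decreases $\|y-z^*\|^2$ by at least $\gamma^2(1-\gamma^2L^2)\|F(y)\|^2$. In particular $\|v-z^*\|\le\|z-z^*\|$. By induction, all epoch endpoints lie within $\Omega+\gamma^2KLD=2\Omega$ of $z^*$. Consequently

$$\gamma^2N\|F(z)\|^2\le\|z-z^*\|^2-\|z^+-z^*\|^2+4\gamma^2NL\Omega D+O(\gamma^3).$$

Within the epoch, $\bar z^k=z+O(\gamma)$. Summing over the epochs bounds the error by

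$$\frac{\Omega^2}{\gamma^2K}+4L\Omega D+O(\gamma)=5L\Omega D+O(\gamma).$$

This proves (4).

## B Lower Bounds

Suppose first that $\gamma\ge2/L$. Take $F_m(z)=Lz$ and $\|z^0\|=\Omega/2$. Every iterate is a multiple of $z^0$ with coefficient at least $1$, and every extrapolated point has coefficient at most $-1$. The three errors are at least $\Omega^2/4$, $L\Omega^2/16$ (take $u=-z^0/2$) and $L^2\Omega^2/4$. These imply the claimed bounds, so assume from now on that $\gamma<2/L$.

### B.1 The hard problems

Let $c_0\le1/32$ be a small absolute constant, and set

$$\ell=c_0L,\qquad a=D/L\le\Omega,\qquad g=\gamma\ell\le1/16.$$

Our condition on $L/\mu$ is that $\mu\le\ell/2$. Let $u_m\in\mathbb R^M$ be the $m$-th basis vector minus $\mathbf 1/M$. Then $\sum_mu_m=0$ and $\nu:=\|u_m\|^2\in[\frac12,1]$. Fix a smooth, compactly supported function $\varphi$ with $\varphi(t)=t$ on $[-1,1]$, and apply it to vectors coordinatewise.

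For $z=(x,y,v)\in\mathbb R^M\times\mathbb R\times\mathbb C$, define

$$F_m(z)=\big(\ell(x-au_m),\ \ \lambda y-\ell a\langle u_m,\varphi(x/a)\rangle,\ \ G(y,v)\big),\qquad z^0=(0,\Omega/2,\Omega/2).$$

The parameter $\lambda\in(0,\ell]$ and the map $G$ are chosen below. The mean operator is $F=(\ell x,\lambda y,G)$, and the solution will be $z^*=0$.

For each of our choices, the Lipschitz, heterogeneity and smoothness constants are at most absolute multiples of $\ell$, $\ell a$ and $\ell/a$. Assumptions 4.1, 4.4 and 4.5 therefore hold for small $c_0$.

Put $X=x/a$ and

$$\eta=g(1-g),\qquad\rho=1-\eta,\qquad\rho_\lambda=1-\gamma\lambda+\gamma^2\lambda^2\in[\rho,1].$$

All values of $X$, including extrapolated ones, stay in the convex hull of the $u_m$. There $\varphi$ is the identity. So the local step of node $m$ acts on $(X,y)$ as the affine map

$$X^+=\rho X+\eta u_m,\qquad y^+=\rho_\lambda y+ag(1-g-\gamma\lambda)\langle u_m,X\rangle+ag^2\nu.\tag{8}$$

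The extrapolated value of $y$ is at least $(1-\gamma\lambda)y-\Omega/16$.

Fix any realization of the matrices. Let $I_k$ be the Markov chain with uniform $I_0$ that moves from $i$ to $m$ with probability $w^k_{m,i}$. Each $I_k$ is uniform, and the chain is constant within rounds.

Starting from $(0,\Omega/2)$, define $(X^k,Y^k)$ by applying the map (8) of node $I_k$ at step $k$. These maps are affine, and $\mathbb P(I_k=i\mid I_{k+1}=m)=w^k_{m,i}$. Induction and the Markov property give

$$(x_m^k/a,\ y_m^k)=\mathbb E[(X^k,Y^k)\mid I_k=m].\tag{9}$$

**Lemma B.1.** There is $\theta>0$ such that $U^k=Y^k-a\theta\|X^k\|^2$ satisfies, on every path,

$$U^{k+1}\ge\rho_\lambda U^k+\frac{ag}4\big(g+\|X^k\|^2\big).$$

*Proof.* Take $\theta=g(1-g-\gamma\lambda)/(2\rho\eta)$. Use the identity

$$\|X^+\|^2=\rho^2\|X\|^2+2\rho\eta\langle u_m,X\rangle+\eta^2\nu$$

to eliminate the inner product from (8). The result is

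$$U^+=\rho_\lambda U+a\theta(\rho_\lambda-\rho^2)\|X\|^2+a\nu(g^2-\theta\eta^2).$$

Finally, $\theta(\rho_\lambda-\rho^2)\ge\theta\rho\eta\ge g/4$ and $\theta\eta^2\le g^2/2$. ∎

**Lemma B.2.** Let $J$ be an interval of at least $6/g$ iterations. On every path,

$$\frac1{|J|}\sum_{k\in J}\|X^k\|^2\ge c\min\{1,h,Mh^2\}.$$

Under exact averaging, the expectation of the left side is at least $c\min\{1,h\}$.

*Proof.* Fix an integer $1\le T\le1/g$, and let $J'=\{k:k,k+T\in J\}$. Then $|J'|\ge5|J|/6$. The window sums $S_k=\sum_{j=k}^{k+T-1}u_{I_j}$ satisfy

$$\eta S_k=X^{k+T}-X^k+\eta\sum_{j=k}^{k+T-1}X^j.\tag{10}$$

Since $\eta T\le1$, the triangle inequality in $\ell_2$ gives

$$\eta^2\sum_{k\in J'}\|S_k\|^2\le9\sum_{k\in J}\|X^k\|^2.$$

Also $\|S_k\|^2=\sum_mn_m^2-T^2/M$, where $n_m$ counts the iterations of the window spent at node $m$.

Suppose $M\ge4$ and $g\tau\le1$. Take $T=q\tau$ with $q=\min\{\lfloor M/4\rfloor,\lfloor1/(g\tau)\rfloor\}$. A window meets at most $2q$ rounds, so at most $2q$ counts are nonzero. Hence

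$$\|S_k\|^2\ge\frac{T^2}{2q}-\frac{T^2}M\ge\frac{q\tau^2}4,$$

which gives the claim.

Otherwise take $T=\lceil\frac12\min\{\tau,1/g\}\rceil$. At most $(|J'|/\tau+2)(T-1)\le0.7|J'|$ windows meet two rounds. The others have $\|S_k\|^2=\nu T^2$. This gives the bound $c\min\{1,h^2\}$, which suffices because $M\le3$ or $g\tau>1$.

Under exact averaging, the nodes visited in different rounds are independent and uniform. If $g\tau\le1$, take $q=\lfloor1/(g\tau)\rfloor$ and $T=q\tau$. Then $\mathbb E\|S_k\|^2\ge\nu T^2/(2q)$ for every $M$, which proves the last claim. The case $g\tau>1$ was covered above. ∎

### B.2 The three cases

Put $b_*=\min\{1,\gamma+\min\{h,Mh^2\}\}$. By (9), any lower bound on $U^k$ that holds on every path also holds for every $y_m^k$. For exact averaging, apply the next two arguments to $\mathbb EU^k\le\bar y^k$, with $b_*=\min\{1,h\}$.

**Case (SM).** Take $\lambda=\ell$ and $G=\ell v$. Add an independent random sign times $\sigma$ to the $v$-component of each oracle reply. Lemma B.1 gives

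$$\bar y^K\ge\rho^K\Omega/2\ge e^{-2gK}\Omega/2.$$

If $gK\le\max\{7,\frac18\ln R\}$, the error is at least $cR^{-1/2}$. Up to a constant, this exceeds (2).

Otherwise, apply Lemmas B.1 and B.2 to the last $\lceil6/g\rceil$ iterations. This gives $\bar y^K\ge cb_*$. Mixing does not affect the recursion for $\bar v$, so

$$\operatorname{Var}\bar v^K\ge\frac{\gamma^2\sigma^2}M\sum_{j<K}\rho^{2j}\ge\frac{c\gamma\sigma^2}M.$$

The error is thus at least $c(\gamma\sigma^2/M+b_*^2)$. Since $\gamma\ge c\ln R/K$, the lower bound in (2) follows.

**Case (M).** Take $G=0$. Each of the following choices of $\lambda$ keeps $U^k\ge\Omega/4$ for all $k\le K$.

- Take $\lambda=\min\{\ell,1/(2\gamma K)\}$. Then $\rho_\lambda^K\ge1/2$.
- Take $\lambda=c_1b_*$ for a small constant $c_1$. Over a block of $\lceil6/g\rceil$ iterations, the decay factor is at least $1-7\lambda/\ell\ge1/2$. By Lemmas B.1 and B.2, the block adds at least $cb_*$. For small $c_1$, therefore, $U^k\ge\Omega/2$ at the end of each block, and $U^k\ge\Omega/4$ in between.

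In both cases the $y$-coordinate of $\hat z$ is at least $\Omega/8$. The test point $u=(0,\Omega/16,\Omega/2)$ shows that the error is at least $\lambda\Omega^2/256$. The worse of the two problems has error at least

$$c\min\Big\{1,\ \frac1{\gamma K}+\gamma+\min\{h,Mh^2\}\Big\}.$$

Minimizing over $\gamma$, with $\gamma K=hR$, gives the lower bound in (3).

**Case (NM).** Take $\lambda=ag\ell/(2\Omega)$, so that $ag^2/4=\gamma\lambda\Omega/2$. Lemma B.1 gives $y_m^k\ge\Omega/2$ for all $m$ and $k$. All extrapolated values of $y$ are at least $\Omega/4$. We use the resulting slack in (1) to sustain a rotation of $v$.

Let $\chi(y,v)\in[0,1]$ be a fixed smooth cutoff, rescaled by $\Omega$, with bounded first and second derivatives. It equals $1$ when $y\ge\Omega/4$ and $|v|\le\Omega$. It vanishes when $y\le\Omega/8$ or $|v|\ge2\Omega$. Set

$$G(y,v)=(\mathrm i\omega-\epsilon\chi(y,v))\,v,\qquad\omega^2=\frac\lambda{256\gamma}=\frac{a\ell^2}{512\,\Omega},\qquad0\le\epsilon\le\gamma\omega^2.$$

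Wherever $\chi\ne0$, we have $\epsilon|v|^2\le\lambda\Omega^2/64\le\lambda y^2$. Hence

$$\langle F(z),z\rangle=\ell\|x\|^2+\lambda y^2-\epsilon\chi|v|^2\ge0,$$

and (1) holds.

While $\chi=1$, a local step multiplies $v$ by $1-s+s^2$, where $s=\gamma(\mathrm i\omega-\epsilon)$. At $\epsilon=0$, the squared modulus of this factor is $1-\gamma^2\omega^2+\gamma^4\omega^4<1$. At $\epsilon=\gamma\omega^2$, its real part is $1+\gamma^4\omega^4>1$. Choose $\epsilon$ so that the modulus is exactly $1$.

Since $|1-s|\le2$, induction shows that $\chi=1$ at every query point, and that all nodes share the same $v$ with $|v|=\Omega/2$. For every $k$,

$$\|F(\bar z^k)\|^2\ge\frac{\omega^2\Omega^2}4=\frac{c_0^2}{2048}\,L\Omega D.$$

This completes the proof of Theorem 5.1. ∎

**Remark B.3 (Smoothness is needed).** In the (SM) problem, add a real coordinate $t$, started at $0$, with component $\ell(t-\|x\|)$ at every node. The mean operator is $\ell/2$-strongly monotone, and for small $c_0$ only Assumption 4.5 fails. A local step gives

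$$t^+\ge\rho t+\eta\|x\|-2ag^2.$$

Suppose $gK>7$, and let $J$ be the last $\lceil6/g\rceil$ iterations. Take $T=\lceil\frac12\min\{\tau,1/g\}\rceil$. As in Lemma B.2, a constant fraction of the windows lie within one round. On each of these, $x_m/a$ obeys (10) for $T-1$ steps, with window sum $(T-1)u_m$.

Summing norms over these windows shows that the mean of $\|x_m^k\|$ over $J$ is at least $c\min\{1,h\}-C\gamma$. Hence $\bar t^K\ge c\min\{1,h\}-C\gamma$. Together with $\bar y^K\ge c\gamma$, this gives an error of at least $c\min\{1,h^2\}$. Small values of $gK$ are handled as in case (SM). So without Assumption 4.5, every network has worst-case error at least $c\ln^2R/R^2$.
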